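# The 3/4 law for Robbins–Monro control of the output remnant of a positive Preisach operator under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reset-free recursive control of the output remnant of a Preisach operator when the remnant is measured with independent Gaussian noise and the adaptation gain is $\lambda k^{-a}$, with $1/2<a\le1$. We assume that the weighting function lies between two positive constants on the operating rectangle, that the target is interior, and that the initial error is nonzero. We prove that the error is almost surely at most $k^{-1/2+o(1)}$ if and only if $a=3/4$. For a plant without memory, the corresponding value is $a=1$. We also find the exact convergence exponent, almost surely for $3/4\le a<1$, and with probability tending to one in a low-gain limit for $2/3<a<3/4$.

## I. INTRODUCTION

A hysteretic material retains part of its response after the input has been removed. This part, called the remnant, allows an actuator to hold a position without being driven. The usual model for this memory is the Preisach operator [2], [3].

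Controllers for hysteretic systems are commonly based on approximate inversion [4] or on low-gain integral action [5]. Vasquez-Beltran, Jayawardhana and Peletier [1] proposed to regulate the remnant itself by a train of triangular pulses. Their update of the amplitude is $w_{k+1}=w_k-\lambda e_k$, where $e_k$ is the remnant error, and the memory is never reset. A version with resets was designed for a deformable mirror in [6], and Newton and secant updates were introduced in [7]. These update laws are formulated for exact measurements.

Here we ask how the gain in [1] should be chosen when the measurements are noisy. The standard choice is the Robbins–Monro gain $\lambda k^{-a}$ with $1/2<a\le1$ [8]. For a memoryless plant with positive slope, the error is then of order $k^{-a/2}$ when $a<1$. The statistical limit $k^{-1/2}$ is reached at $a=1$ if $\lambda$ is large enough [9], [10].

This theory does not apply to the remnant. After an overshoot, smaller pulses of the same sign have no effect, so the amplitude must travel back through zero. The smaller the overshoot, the longer this takes. Moreover, the size of each swing sets the slope that the next swing encounters.

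In this paper we determine the effect of this mechanism on the exponent
$$\rho:=\liminf_{k\to\infty}\frac{\log(1/|e_k|)}{\log k}.$$
For Gaussian noise, a weighting function between two positive constants, an interior target and a nonzero initial error, Theorem 5.4 gives
$$\rho=\tfrac12\Big(4-5a+\sqrt{17a^2-28a+12}\Big)\quad\text{almost surely, for }\tfrac34\le a<1 .$$
This equals $1/2$ at $a=3/4$ and tends to zero as $a\to1$. For $1/2<a<3/4$ we show that $\rho\le2a/3<1/2$. Thus the classical choice of gain fails, while at $a=3/4$ hysteresis improves the exponent from $3/8$ to $1/2$, for every $\lambda>0$. We know of no earlier rate of this kind for a Preisach operator. Sample-path estimates for a different model, a noisy bistable differential equation, are developed in [11]. Our comparison with a deterministic map follows the idea of asymptotic pseudotrajectories [12].

## II. PRELIMINARIES

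The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp h$ means $ch\le f\le Ch$. Sets of relays are identified up to null sets.

### A. The Preisach operator driven by pulses

As in [1], the amplitudes lie in an interval $[-B,A]$ with $A,B>0$, and the initial interface passes through the origin and through $(\alpha,\beta)=(A,-B)$. In the coordinates $(x,y)=(\alpha,-\beta)$, a pulse then has a lasting effect only on the relays in $Q=[0,A]\times[0,B]$. We assume that the weighting function satisfies
$$0<c_0\le2\mu\le C_0\quad\text{on }Q,$$
and we write $\nu=2\mu\,dx\,dy$. Outside $Q$, the integrable function $\mu$ may have either sign.

Let $\Omega_k\subset Q$ be the set of relays that are *on* (in state $+1$) after the pulse of amplitude $w_k$. Then
$$\Omega_k=\big(\Omega_{k-1}\cup\{x<w_k\}\big)\setminus\{y<-w_k\},\qquad e_k=\nu(\Omega_k)-g. \tag{1}$$
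Here $g$ is the desired remnant minus the smallest attainable one, and we assume $0<g<\nu(Q)$.

Every $\Omega_k$ is *monotone*: if $(x,y)$ is on, then so is every $(x',y')$ with $x'<x$ and $y'>y$. The model is symmetric under exchanging $x$ with $y$, on with off, and $(w,e)$ with $(-w,-e)$. Every definition and statement below includes its mirror image.

### B. The remnant control problem with noise

We consider the update rule
$$w_{k+1}=\Pi\big(w_k-\lambda_k(e_k+\xi_k)\big),\qquad\lambda_k=\lambda k^{-a},\quad k\ge k_0\ge1. \tag{2}$$
The map $\Pi$ is the projection onto $[-B,A]$, and the $\xi_k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. The initial amplitude and interface are fixed, with $e_{k_0}\ne0$. No constant below depends on $k_0$. If $e_k\ne0$, exactly one next amplitude gives zero error, and it is interior. Hence, almost surely, the error never vanishes.

The rate $k^{-1/2}$ is the natural benchmark. Even if $\nu$ is known, driving $e_k$ to zero for an unknown $g$ amounts to estimating a Gaussian mean from $k-k_0$ samples.

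Until Theorem 5.4 we take $1/2<a<1$ and put
$$p=\frac a{1-a}>1,\qquad b=\frac{p-1}2,\qquad t_k=\sum_{i=1}^{k-1}\lambda_i,\qquad L_t=\log t .$$
Then $t_k\asymp k^{1-a}$ and $\lambda_k\asymp t_k^{-p}$. We regard $w$, $e$, $\Omega$ and $N(t_k)=-\sum_{k_0\le i<k}\lambda_i\xi_i$ as step functions of $t$. Times are rounded to the grid $\{t_k\}$, the grid time preceding $t$ is $t^-$, and "large" means beyond a deterministic threshold. We write $\mathbb P_t$ for probability conditioned on the past at time $t$. The exponent in this clock is
$$\theta:=\liminf_{t\to\infty}\frac{\log(1/|e(t)|)}{\log t}=\frac\rho{1-a}.$$

A *reversal* is a time at which $e$ changes sign. While the projection is inactive,
$$w(t)-w(s)=-\int_s^te+N(t)-N(s). \tag{3}$$
The projection produces only the errors $-g$ and $\nu(Q)-g$. It is therefore inactive while $|e|$ is small, and (3) holds with "$\le$" whenever $e>0$ on $(s,t]$.

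### C. Elementary estimates

**Lemma 2.1.**

(a) *A strict running minimum of $e$ is a strict running minimum of $w$, with $w<0$. If $w$ takes values $\ge d$ and $\le-d$ on an interval, then $e$ oscillates there by at least $c_0d^2$.*

(b) *If all relays switched on during $(s,t]$ have $y\le\kappa$, then $e(t)-e(s)\le C_0\kappa\,(\max_{[s,t]}w-w(s))$.*

(c) *If $|w|\le\ell$ on $[s,\infty)$ and $e\to0$, then $|e(t)|\le|e(s)|+2C_0\ell^2$ for $t\ge s$.*

*Proof.* By (1), if $r$ minimizes $w$ on $[r,t]$, then $\Omega(r)\subset\Omega(t)$. This gives the first claim of (a). With its mirror image, it also shows that the state at the minimum of $w$ on an interval is contained in the state at the maximum. Their difference contains $[0,d]^2$.

Part (b) holds because the relays with $x<w(s)$ are already on at time $s$.

For (c), the only relays outside $[0,\ell]^2$ that can move are those with $x<\ell<y$, which can only switch on, and those with $y<\ell<x$, which can only switch off. If one of the latter is on at time $s$, then all of the former are on, by monotonicity. Thus $e$ is a monotone function plus a term in $[0,C_0\ell^2]$. Since $e\to0$, the claim follows. ∎

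Let $\mathcal N_r$ be the event that
$$|N(t)-N(s)|\le L_s\,s^{-p/2}\min(t-s,s)^{1/2}\quad\text{for all }r\le s<t .$$
On $\mathcal N_r$, for $r\le s<t$ and every $v>0$,
$$|N(t)-N(s)|\le\min\big\{L_ss^{-b},\ v(t-s)+L_s^2s^{-p}/v\big\}. \tag{4}$$
Also, a single step after time $s$ changes $w$ and $e$ by at most $CL_ss^{-p}$.

**Lemma 2.2.** *Let $s$ be a large stopping time, and let $d,v,h>0$ be known at time $s$.*

(a) *$\mathbb P_s(\mathcal N_s)\ge1-1/s$. In particular, almost surely $\mathcal N_r$ holds for all sufficiently large $r$.*

(b) *If $c\le h\le s$ and $d\ge L_ss^{-p}$, then*
$$\mathbb P_s\big(N(t)-N(s)\le d+v(t-s)\text{ on }[s,s+h]\big)\le Cds^{p/2}\big(h^{-1/2}+vs^{p/2}\big)+1/s .$$

(c) *$\mathbb P_s\big(N(t)-N(s)\ge d+v(t-s)\text{ for some }t>s\big)\le\exp(-c\,dv\,s^p)$.*

*Proof.* Write $N(t)-N(s)=W(V(t))$, where $W$ is a Brownian motion and $V(t)\asymp s^{-p}\min(t-s,s)$. For a given $s$, there are polynomially many grid times $t\le2s$, and each violates the bound in $\mathcal N_s$ with probability at most $2\exp(-cL_s^2)$. The maximal inequality handles all $t>2s$ at once. Summing over the starting times gives (a).

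For (b), outside an event of probability $1/s$, the oscillation of $W$ between consecutive grid values of $V$ is at most $d$. The first-passage law of Brownian motion with drift [13, §3.5] gives
$$\mathbb P\big(W(u)\le d'+v'u\text{ on }[0,H]\big)\le2d'(H^{-1/2}+v').$$
Take $d'=2d$, $v'=Cvs^p$ and $H=cs^{-p}h$. Part (c) follows because $W$ ever reaches the line $d'+v'u$ with probability $e^{-2d'v'}$. ∎

We repeatedly use Lévy's zero–one law: for every event $G$, $\mathbb P_t(G)\to\mathbf 1_G$ almost surely. Thus $G$ occurs whenever $\mathbb P_t(G)\ge c$ at arbitrarily late times. In particular, infinitely many trials, each with conditional success probability at least $c$, yield infinitely many successes.

## III. THE PROPERTIES OF THE REMNANT ERROR

We first bound the size of an overshoot and the time needed to produce one.

**Lemma 3.1.** *Let $s$ be large and let $\mathcal N_s$ hold. Suppose that $t>s$, $e(t)>0$, $e(s)\le e(t)/2$, and that all relays switched on during $(s,t]$ have $y\le\kappa$. Then $e(t)\le CL_s(\kappa s^{-p})^{1/2}$.*

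*Proof.* Put $E=e(t)$, and let $s'$ be the last time before $t$ with $e\le E/2$. By Lemma 2.1(b), $w$ exceeds $w(s')$ by at least $E/(2C_0\kappa)$ somewhere in $(s',t]$. By (3) and (4) with $v=E/2$, this excess is at most $Cs^{-p}+2L_s^2s^{-p}/E$. Since $E$ is bounded, the claim follows. ∎

**Lemma 3.2.** *Let $s$ be a large stopping time with $e(s)>0\ge w(s)$. Suppose that all relays with $x<\kappa$ and $y>|w(s)|$ are on, where $\kappa\in(0,A]$ is known at time $s$. Let $S$ be the first later time with $e<0$ or $w>\kappa$. With conditional probability at least $1-CL_s^{-2}$,*
$$S\le2s+C\kappa^{-1}\log^4(s+1/\kappa).$$

*Proof.* Define $y^*$ by $\nu(\Omega(s)\cap\{y>y^*\})=g$, and put $D=w+y^*$. Before $S$ we have $D>0$, and $\Omega\cap\{y>y^*\}$ does not change. Hence
$$e(t)=\nu\big(\Omega(t)\cap\{y<y^*\}\big)\ge c_0\kappa\min_{[s,t]}D. \tag{5}$$
Let $d(t)=t^{-b}L_t^{-2}$. Let $T$ be the first time with $D\le d$, or $T=S$ if that is earlier.

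Work on $\mathcal N_s$, and let $r<T$ be a running minimum of $D$. Until $D$ has halved, the downward drift is at least $c_0\kappa D(r)/2$, while the noise is at most $L_rr^{-b}\le L_r^3D(r)$. So within time $CL_r^3/\kappa$, either $D$ halves or $T$ occurs. After $C\log(s+1/\kappa)$ halvings, $D$ is below $d$. Therefore $T\le s+C\kappa^{-1}\log^4(s+1/\kappa)$.

If $S>2T$, then $N(t)-N(T)\ge-d(T)$ on $[T,2T]$. By Lemma 2.2(b) with $v\downarrow0$, this has probability at most $CL_s^{-2}$. ∎

**Proposition 3.3.** *Almost surely, $\theta\ge\min(p/2,1)$ and there are infinitely many reversals. If $p\le3$, then also $\theta\le2p/3$.*

*Proof.* Let $t$ be large and $e(t)>0$. If $e\ge e(t)/2$ on $[t/2,t]$, then (3) and (4) give $e(t)\le C/t$. Otherwise Lemma 3.1 gives $e(t)\le CL_tt^{-p/2}$. This proves the first claim. In particular $e\to0$, and the projection is eventually inactive.

Suppose that $e>0$ from some time on. Then $e$ has infinitely many strict running minima, and by Lemma 2.1(a) these are negative running minima of $w$. At the first of them, a set of relays of positive measure is switched off. By monotonicity, the hypotheses of Lemma 3.2 then hold at all these minima, with one rational $\kappa>0$. By Lévy's law, "$e<0$ or $w>\kappa$" occurs at arbitrarily late times. But (3) and (4) give $\limsup w\le0$, a contradiction.

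Now let $p\le3$. Since $w$ changes sign infinitely often, there are arbitrarily late times $s$ with $|w(s)|\le d:=s^{-p/3}$. With conditional probability at least $c$, $N-N(s)$ takes values $\ge3d$ and $\le-3d$ on $[s,s+s^{p/3}]$. So this happens infinitely often. If $e(t)=o(t^{-2p/3})$, the drift on such an interval is $o(d)$, and $w$ takes values $\ge d$ and $\le-d$. By Lemma 2.1(a), $e$ then oscillates by at least $c_0s^{-2p/3}$, a contradiction. ∎

## IV. THE PROPERTIES OF THE AMPLITUDE SWINGS

In this section we follow the amplitude from one passage through zero to the passage that follows the next reversal. Put $K=3/c_0$. We call a time $U$ *clean*, with parameters $0<M<A$ and $0<m<B/K$, if

1. $w(U)\le0<w(U^-)$ and $e(U^-)=Mm$;
2. at time $U^-$, a relay with $y<Km$ is on exactly when $x<M$.

Thus $M$ is the size of the last swing and $m$ is, up to constants, the size needed to cancel the error. A clean time is *regular* if
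$$R:=Mm\min(M,m)\,U^p\ge L_U^{40}.$$

**Lemma 4.1.** *Fix $0<\eta<b$. Let $S$ be a large reversal with $w(S)\ge S^{-b+\eta}$, and let $\mathcal N_{S^-}$ hold. Then the first time $U>S$ with $w\le0$ is clean, with $M\asymp w(S)$, $M\ge U^{-b+\eta}$ and $mU\ge1/2$. If $p\ge3$, it is regular.*

*Proof.* The time $U$ is almost surely finite by Proposition 3.3. On $[S,U)$ the error is positive and nondecreasing. It is small by Lemma 3.1, so the projection is inactive. Put $M=\max_{[S,U)}w$ and $m=e(U^-)/M$. By (3) and (4),
$$M-w(S^-)\le CL_SS^{-b}=o(M).$$

Let $Y$ be the supremum of $y$ over the relays switched on during $[S,U)$. Lemma 2.1(b) gives $Mm\le C_0Y\cdot o(M)$, so $Km<Y$. By monotonicity, the relays with $x>M$ and $y<Y$ are off at $U^-$. Hence $U$ is clean.

The return to zero requires $M-o(M)\le\int_S^Ue\le MmU$, so $mU\ge1/2$. For $p\ge3$, we get $R\ge c\min(MU^{p-2},M^2U^{p-1})\ge cU^\eta$. ∎

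**Proposition 4.2.** *Let $U$ be a large regular stopping time and put $L=L_U$. Let $S$ be the next reversal, and let $U^+$ be the first time after $S$ with $w\ge0$. Let $G$ be the event that $U^+$ is clean in the mirror sense, with parameters $M^+,m^+$ such that*
$$M^+\asymp m,\qquad M^+m^+=\zeta\,(MS^{-p})^{1/2},\qquad L^{-2}\le\zeta\le CL, \tag{6}$$
$$\max\Big(U,\frac{c\log R}M\Big)\le S\le C\Big(U+\frac{L^4}M\Big),\qquad U^+\asymp S+\frac1{m^+}, \tag{7}$$
*and that $|e|\le Mm$ on $[U,S)$ and $|e|\le M^+m^+$ on $[S,U^+)$. Then $\mathbb P_U(G)\ge1-CL^{-2}$. Moreover, for $z\ge1$:*

(a) *$\mathbb P_U(G,\ \zeta<1/z)\le C/z$, and the bound improves to $C/z^2$ if $MU\ge L^4$;*

(b) *$\mathbb P_U(G,\ \zeta>z)\le Cz^{-20}$;*

(c) *$\mathbb P_U(G,\ \zeta>z)\ge c_z>0$ once $U$ is large in terms of $z$.*

*Proof.* We work on $\mathcal N_U$. Regularity gives $\min(M,m)\ge cRU^{-p}$. So single steps are negligible compared with $M$ and $m$, and $\log(U+1/M)\asymp L$.

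*Step 1: the approach.* Lemma 3.2 applies at time $U$ with $\kappa=M$. In its notation, $\nu([0,M]\times[0,y^*])=Mm$, so $m/C_0\le y^*\le Km/3$.

Before $S$, the equality in (5) gives $e\ge cMm$ whenever $M/4\le w\le M$. By (3) and (4), a climb from $M/4$ to $M/2$ would require $M\le CL^2U^{-p}/(Mm)$, which contradicts regularity. So $w<M/2$ on $[U,S]$, and Lemma 3.2 gives the upper bound on $S$ with probability $1-CL^{-2}$. We assume this bound from now on, so that $L_S\asymp L$. On $[U,S)$ we also have
$$0<e\le\min(Mm,\ C_0MD).$$

For $1\le n\le\frac14\log_2R$, let $r_n$ be the last time before $S$ with $D\ge2^{-n}y^*$. On $[r_n,S)$ the drift is at most $CM2^{-n}y^*$. The noise over a duration at most $1/M$ is at most
$$L(MU^p)^{-1/2}\le CLR^{-1/2}y^*=o(2^{-n}y^*).$$
Hence $r_{n+1}-r_n\ge c/M$. This proves the lower bound on $S$. In particular, $MS\ge1$.

*Step 2: the overshoot.* Put
$$\varepsilon=(MS^{-p})^{1/2},\qquad\delta=\varepsilon/M\le R^{-1/2}m,\qquad\bar y(t)=\max_{[S,t]}(-w).$$
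Note that $\delta\varepsilon=S^{-p}$. From time $S$ on, as long as $-Km<w<0$, the function
$$|e(t)|=\nu\big([0,M]\times[y^*,\bar y(t)]\big)$$
is nondecreasing. Lemma 3.1 bounds it by $CL\varepsilon$, so $\bar y\le y^*+CL\delta$. Therefore $w$ does not reach $-Km$ before $U^+$. Define $M^+$ and $M^+m^+=\zeta\varepsilon$ as the suprema of $|w|$ and $|e|$ on $[S,U^+)$. Then $M^+\asymp m$ and $\zeta\le CL$.

Up to time $S_1=S+L^7/M$, the amplitude moves by at most $CL^8\delta=o(m)$. Hence $U^+>S_1$. If $|e(t)|\le z'\varepsilon$ at some $t\in[S,S_1]$, then (3) gives
$$N(r)-N(S)\ge-z'\delta/c_0-z'\varepsilon(r-S)\quad\text{for all }r\in[S,t]. \tag{8}$$
Let $h=\min(S,L^4/M)\ge1/M$. For $1\le z\le L^2$, Lemma 2.2(b) shows that (8) with $t=S+h$ and $z'=1/z$ has probability at most
$$Cz^{-1}\big((Mh)^{-1/2}+z^{-1}\big).$$
This proves (a). It also shows that $|e(S+h)|>L^{-2}\varepsilon$ outside an event of probability $CL^{-2}$.

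The increment $N(S+1/M)-N(S)$ has standard deviation $\asymp\delta$. It therefore violates (8) with $z'=z$ with probability bounded below in terms of $z$. Together with the bound on $\mathbb P_U(G)$ completed below, this proves (c).

For (b), stop when $|e|$ first reaches $z\varepsilon/2$. A single step changes $e$ by $o(\varepsilon)$. So $\zeta>z$ requires $w$ to fall by a further $cz\delta$ against a drift of at least $z\varepsilon/2$. By Lemma 2.2(c), this has probability at most $\exp(-cz^2)$. The failure of $\mathcal N_U$ adds at most $1/U$, and only $z\le CL$ matters. This gives (b).

*Step 3: the return.* Assume $|e(S+h)|>L^{-2}\varepsilon$. For $S_1\le t<U^+$, (3) and (4) give
$$w(t)-w(S+h)\ge cL^5\delta-CL^4\delta>0 .$$
So $w$ has no new minimum after $S_1$, and $e=-\zeta\varepsilon$ on $[S_1,U^+)$.

Apply (4) with $v=\zeta\varepsilon/2$. Its constant term is at most $CL^4\delta=o(m)$, whence
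$$U^+-S_1\asymp M^+/(\zeta\varepsilon)=1/m^+ .$$
Since $1/m^+\ge cR^{1/2}/(LM)\ge cL^{19}/M$, we obtain $U^+\asymp S+1/m^+$ and $Km^+<M$. Just before $U^+$, a relay with $x<M$ is off exactly when $y<M^+$. Thus $U^+$ is clean. ∎

## V. THE CONVERGENCE RATE OF THE RECURSIVE ALGORITHM

Starting from a regular time with $mU\ge1/2$, we apply Proposition 4.2 repeatedly. We say that the resulting chain *survives* if $G$ occurs at each step and each new time is regular. By (6) and (7), from the second time of the chain onward,
$$MU\ge c,\qquad mU\ge c,\qquad U\le S\le CL_U^4U. \tag{9}$$
Write $u=\log U$, $M=U^{-z_1}$ and $m=U^{-z_2}$. On survival, the error bounds in $G$ and the identity $|e(U^-)|=Mm$ give
$$\theta=\liminf(z_1+z_2)\quad\text{along the chain}. \tag{10}$$

Define
$$\phi=\frac{p+z_1}2-z_2,\qquad F(z_1,z_2)=\frac{(z_2,\phi)}{\max(1,\phi)} .$$
For $p\ge2$, $F$ is a Lipschitz map of $[0,1]^2$ into itself. Under (9), the point $(z_1,z_2)$ is within $O(1/u)$ of this square. Taking logarithms in (6) and (7), we find
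$$(z_1^+,z_2^+)=F(z_1,z_2)+O\Big(\frac{\log u}u\Big),\qquad\frac{u^+}u=\max(1,\phi)+O\Big(\frac{\log u}u\Big). \tag{11}$$
On the edge $z_2=1$, direct computation gives
$$\begin{aligned}
F(z,1)&=\Big(\frac2{p-2+z},\,1\Big)&&\text{if }z\ge4-p,\\
F^2(z,1)&=(f(z),1),\quad f(z)=\frac{p-2+z}{3-z},&&\text{if }z<4-p .
\end{aligned}\tag{12}$$
For $p\ge3$, let $z_*\in(0,1]$ solve $z(p-2+z)=2$, and put
$$\theta_p=1+z_*=\tfrac12\Big(4-p+\sqrt{(p-2)^2+8}\Big).$$

**Proposition 5.1.** *Let $p>3$. If $U$ is a large regular stopping time with $mU\ge1/2$, then $\mathbb P_U(\theta=\theta_p)\ge1/2$.*

*Proof.* We first show that $F^n\to(z_*,1)$ uniformly on the square. If $\phi<1$, then
$$1-z_2<\frac{1-z_1}2-\frac{p-3}2,$$
and the next first coordinate is $z_2$. This cannot repeat forever, so every orbit reaches the edge $z_2=1$. There,
$$f(z)-z=\frac{(1-z)^2+p-3}{3-z}\ge\frac{p-3}3,$$
so the orbit reaches the segment $\max(0,4-p)\le z\le1$. This segment is invariant because $2/(p-1)>4-p$, and $F$ contracts it by a factor at most $1/2$. Since $F$ maps a neighborhood of $(z_*,1)$ into the segment, compactness makes the convergence uniform.

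By (9), $R\ge cU^{p-3}$, so each new time of the chain is regular. By (11) and the uniform convergence, after a bounded number of steps the chain stays near $(z_*,1)$. There $\phi$ is close to $1/z_*>1$, so $u$ grows geometrically. The failure probabilities $Cu^{-2}$ therefore sum to less than $1/2$. On survival the errors in (11) tend to zero, so $(z_1,z_2)\to(z_*,1)$. Now apply (10). ∎

At $p=3$ the fixed point is $(1,1)$, where regularity is no longer automatic. This case needs the finer parts of Proposition 4.2.

**Proposition 5.2.** *Let $p=3$ and $0<\eta<1$. If $U$ is a large regular stopping time with $M\ge U^{-1+\eta}$ and $mU\ge1/2$, then $\mathbb P_U(\theta=2)\ge c$.*

*Proof.* Put $v_1=\log(MU)$ and $v_2=\log(mU)$. Both lie in $[-C,u+C]$, and $\log R\ge\max(v_1,v_2)-C$. So a large time of the chain is regular whenever $\max(v_1,v_2)\ge41\log u$. This will hold at every step considered below. Put
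$$\Lambda=S/U,\qquad q=\tfrac12v_1-v_2+\log\zeta-\tfrac32\log\Lambda,\qquad\Delta=\max(\log\Lambda,-q).$$
Then (6) and (7) read
$$u^+=u+\Delta+O(1),\qquad v_1^+=v_2+\Delta+O(1),\qquad v_2^+=q+\Delta+O(1). \tag{13}$$
Here $|\log\zeta|+\log\Lambda=O(\log u)$, and $\Lambda\le C$ if $v_1\ge4\log u$.

Fix $C_1$ such that $v_2^+\le C_1$ whenever $\Delta=-q$. Call a time of the chain *lopsided* if $v_2\le C_1$ and $v_1\ge\log^2u$.

*Step 1: from a large lopsided time, $\theta=2$ with probability at least $1/2$.* Consider two steps, with overshoot factors $\zeta$ and $\zeta^+$. The first has $\Delta=O(1)$, so
$$v_1^+=O(1),\qquad v_2^+=\tfrac12v_1+\log\zeta+O(1).$$
In the second, $\Delta^+=-q^+$, and the lower bound in (7) gives $\Lambda^+\ge cv_1$. Thus
$$v_1^{++}=v_1+2\log\zeta-\log\zeta^++\tfrac32\log\Lambda^++O(1),\qquad u^{++}=u+\tfrac12v_1+O(\log u).$$

By Proposition 4.2, outside an event of probability $Cv_1^{-6/5}$, both steps succeed with $\zeta\ge v_1^{-3/5}$ and $\zeta^+\le v_1^{1/10}$. In that case
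$$v_1+2\le v_1+\tfrac15\log v_1-C\le v_1^{++}\le v_1+C\log u .$$
The new time is again lopsided. Indeed, if $v_1\le2\log^2u$, then $\log^2u$ grows by less than $1$, and otherwise $\log^2u^{++}\le2\log^2u\le v_1$.

Since $v_1$ gains at least $2$ in each double step, the failure probabilities sum to less than $1/2$. On survival, the increment of $v_1^2$ is at most $C\log u$ times the increment of $u$. Hence $\max(v_1,v_2)=o(u)$ along the chain, and (10) gives $\theta=2$.

*Step 2: outside a cone.* Let $\mathcal C=\{v_1/4<v_2<3v_1/4\}$. Suppose that $v_1\ge u^{1/10}/6$ and $(v_1,v_2)\notin\mathcal C$, and that $G$ occurs in the next two steps.

If $v_2\ge3v_1/4$, then $q\le-v_1/4+O(\log u)$, and the next time is lopsided. If $v_2\le v_1/4$, then
$$(v_1^+,v_2^+)=(v_2,\ v_1/2-v_2)+O(\log u),\qquad q^+\le-v_1/8+O(\log u),$$
and the time after that is lopsided.

*Step 3: leaving the cone.* Let $u_0$ be the initial value of $u$, so that initially $v_1\ge\eta u_0$. Consider a step from $\mathcal C$ with $v_1\ge u_0^{1/10}$. If $\Delta=-q$, the next time is lopsided. Otherwise $\Delta=O(1)$, and
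$$v_1^+=v_2+O(1),\qquad v_2^+=\tfrac12v_1-v_2+\log\zeta+O(1). \tag{14}$$
In this case $v_1/5\le v_1^+\le4v_1/5$. So there are at most $C\log u_0$ such steps, $u=u_0+O(\log u_0)$ throughout, and their total failure probability is $o(1)$.

By Steps 1 and 2, it suffices to avoid the following event $H$ with probability at least $c$: the chain makes $n$ steps (14) inside $\mathcal C$ and arrives at a point of $\mathcal C$ with $v_1<u_0^{1/10}$. On $H$ we have $5^{-n}\eta u_0<u_0^{1/10}$, so $n\ge\frac12\log u_0$.

Put $\omega=-(1+\sqrt3)/2$ and $\psi=v_2+(1+\omega)v_1$. By (14),
$$\psi^+=\omega\psi+\log\zeta+O(1).$$
Index the steps by $i=1,\dots,n$. On $H$ we have $|\psi_n|\le u_0^{1/10}\le|\omega|^n$. Solving the recursion therefore gives
$$|\psi_0+\omega^{-1}\log\zeta_1|\le C+Z,\qquad Z=\sum_{i\ge2}|\omega|^{-i}|\log\zeta_i|, \tag{15}$$
where the sum runs over the successful steps of the run. By Proposition 4.2(a) and (b), the expectation of $Z$ given the first step is at most $C$. By Markov's inequality, there is a constant $C_2$ such that $H$ has conditional probability at most $1/2$ whenever the left side of (15) exceeds $C_2$.

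The left side does exceed $C_2$ with probability at least $c$. If $|\psi_0|$ is above a large constant, this follows from Proposition 4.2(a) and (b). Otherwise it follows from Proposition 4.2(c). ∎

It remains to treat trajectories to which Lemma 4.1 eventually does not apply.

**Proposition 5.3.** *Let $p\ge3$, and let $J$ be the event that $|w(S)|\le S^{-b+o(1)}$ along the reversals. If $p=3$, then $\theta=2$ almost surely on $J$. If $p>3$, then $\mathbb P(J)=0$.*

*Proof.* Between consecutive reversals, $w-N$ is monotone. On $J$, the bound (4) and Lemma 2.1(c) therefore give, for late reversals $S$,
$$|w|\le S^{-b+o(1)}\quad\text{and}\quad|e|\le S^{-2b+o(1)}\quad\text{on }[S,\infty). \tag{16}$$

We claim that $|w(t)|\le t^{-b+o(1)}$. Otherwise, by symmetry, $w(t)\ge t^{-b+\eta}$ at arbitrarily late times, for some rational $\eta\in(0,1)$. If $e(t)<0$ at such a time, then $w\ge t^{-b+\eta}/2$ at the next reversal. In either case, Lemma 2.1(a) shows that the next reversal $S$ to a negative error has the following property: all relays with $x<X:=S^{-b+\eta}/2$ and $y>|w(S)|$ are on.

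Put $h=S^{1-\eta}$ and $d=S^{-b-\eta/2}$. At a reversal with this property, $N(S+h)-N(S)\le-2d$ with conditional probability at least $c$. So this happens at infinitely many of them. By (16), the drift on $[S,S+h]$ is $o(d)$ and $w<X$ there. Thus $w(S+h)\le w(S)-d$, and $\Omega(S+h)$ is contained in $\Omega(S)$ with a rectangle of area $Xd$ removed. Then $|e(S+h)|\ge cS^{-2b+\eta/2}$, which contradicts (16). This proves the claim.

Let $p=3$. Every late interval $[t/2,t]$ contains a time with $|e|\le t^{-2+o(1)}$. This is clear if it contains a reversal, and otherwise it follows from (3), (4) and the claim. Lemma 2.1(c) now gives $|e(t)|\le t^{-2+o(1)}$. With Proposition 3.3, we get $\theta=2$.

Let $p>3$, so that $b>1$, and put $T=S^{(1+b)/2}$. By (3), (16) and the claim,
$$w(S)+N(T)-N(S)=w(T)+\int_S^Te=o(S^{-b}).$$
At each large reversal, however, the left side exceeds $S^{-b}$ in absolute value with conditional probability at least $c$. By Lévy's law, $\mathbb P(J)=0$. ∎

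**Theorem 5.4.** *Consider the update rule (2) in the setting of Section II: the noise is independent $N(0,\sigma^2)$ with $\sigma>0$, $0<c_0\le2\mu\le C_0$ on $Q$, $0<g<\nu(Q)$, and $e_{k_0}\ne0$. For every $\lambda>0$, the following hold.*

1. *If $3/4\le a<1$, then almost surely*
$$\rho=\tfrac12\Big(4-5a+\sqrt{17a^2-28a+12}\Big).$$
2. *If $1/2<a<3/4$, then almost surely $\min(a/2,\,1-a)\le\rho\le2a/3$.*
3. *If $2/3<a<3/4$, then with probability tending to one as $k_0\to\infty$, for fixed initial data,*
$$\rho=2(1-a)-\sqrt{(1-a)(3-4a)} .$$
4. *If $a=1$, then $\mathbb P(\rho<\epsilon)>0$ for every $\epsilon>0$.*

*In particular, $a=3/4$ is the only value in $(1/2,1]$ for which $|e_k|\le k^{-1/2+o(1)}$ almost surely.*

*Proof.* *Part 1.* Outside $J$, there is a rational $\eta\in(0,1)$ such that $|w(S)|\ge S^{-b+\eta}$ at infinitely many reversals. By Lemma 4.1, Proposition 5.1 or 5.2 applies at arbitrarily late times. Lévy's law then gives $\theta=\theta_p$. Proposition 5.3 covers the event $J$. Finally, $\rho=(1-a)\theta_p$, which is the stated expression. It equals $1/2$ at $a=3/4$, and it is below $2(1-a)<1/2$ for $a>3/4$.

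*Part 2.* This is Proposition 3.3.

*Part 3.* Here $2<p<3$. Suppose $e_{k_0}<0$, and let $S$ be the first reversal. By Lemma 2.1(a), $w(S)$ is the running maximum. A set of initially off relays, of mass at least $|e_{k_0}|$, lies in $\{x<w(S)\}$. Hence $w(S)\ge c$, and by monotonicity all relays with $x>w(S)$ and $y<c$ are off at time $S$.

With probability tending to one, Lemma 4.1 gives a clean time $U$ with $M\asymp1$, and Lemma 3.1 gives
$$2U\ge1/m\ge cS^{p/2}/L_S .$$
As in (8), the inequality $e(S+1)\le L_S^{-2}S^{-p/2}$ would force $N-N(S)\le CL_S^{-2}S^{-p/2}$ on $[S,S+1]$. By Lemma 2.2(b), this has probability $O(L_S^{-2})$. Otherwise (3) gives $U\le CL_S^2S^{p/2}$. So $U$ is regular, and the chain starts at $(z_1,z_2)=(0,1)+o(1)$.

The map $f$ in (12) is an increasing contraction of $[0,p-2]$ into itself, since $0<f'\le(p+1)/(5-p)^2<1$ there. Its fixed point is $\bar z=1-\sqrt{3-p}<p-2$. By (11), the chain alternates, up to small errors, between the points
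$$(z,1)\qquad\text{and}\qquad\big(1,\tfrac12(p-2+z)\big),$$
where $z\le\bar z+o(1)$ and $z$ is updated by $f$. At both points, $\log R/u=p-2-\min(z_1,z_2)+o(1)$ is bounded away from zero. Each double step multiplies $u$ by $(3-z)/2+o(1)$, which is bounded away from $1$.

The chain therefore survives with probability tending to one, and then $z\to\bar z$. Since $\frac12(p-2+\bar z)>\bar z$, (10) gives $\theta=1+\bar z=2-\sqrt{3-p}$. Multiplying by $1-a$ gives the formula.

*Part 4.* Choose $\kappa\in(0,A)$ with $\chi:=C_0\kappa\lambda<\min(\epsilon,1/4)$, and define $y_g$ by $\nu(\{y>y_g\})=g$. With positive probability, the first three computed amplitudes are, in order, close to $A$, slightly below $-y_g$, and equal to some $\kappa'\in(\kappa/2,\kappa)$, and the following ones are negative and close to zero up to a prescribed large index $n$.

In the notation of Lemma 3.2, we then have $e_n>0$ and $D_n\ge y_g/2$, and every on relay with $y<y^*$ has $x<\kappa'$. As long as $-y^*<w_k<\kappa'$,
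$$c_0\kappa'\min_{n\le i\le k}D_i\le e_k\le C_0\kappa D_k,\qquad D_{k+1}\ge(1-\chi/k)D_k-\lambda_k\xi_k .$$
Divide the last inequality by $\prod_{i=n}^{k}(1-\chi/i)\asymp(k/n)^{-\chi}$. The resulting noise martingale has total variance $O(1/n)$, and so does $\sum_{k\ge n}\lambda_k\xi_k$. By the maximal inequality, with probability at least $1/2$ we have $D_k\ge c(k/n)^{-\chi}$ and $w_k<\kappa'$ for all $k\ge n$. Then $\rho\le\chi<\epsilon$. ∎

## VI. CONCLUSIONS

We have analyzed the reset-free remnant controller of [1] under Gaussian measurement noise, for weighting functions between two positive constants on the operating rectangle. Among the gains $\lambda k^{-a}$ with $1/2<a\le1$, only $a=3/4$ attains the exponent $1/2$ almost surely. It does so without resets, averaging or knowledge of the weighting function. The optimum is sharp: Theorem 5.4 gives $\rho\approx0.346$ at $a=0.8$ and $\rho\approx0.127$ at $a=0.9$.

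Two points remain open. For $1/2<a\le2/3$ we have only the bounds $a/2\le\rho\le2a/3$. For $2/3<a<3/4$ we do not know whether the formula in part 3 holds almost surely for a fixed $k_0$.
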